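# THE COST OF CHOOSING A FUNCTIONAL INDEX BY PRINCIPAL COMPONENTS: MINIMAX RATES FOR CENSORED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies point-wise estimation of a conditional quantile of a right-censored lifetime, given the first principal component score of a bounded functional covariate. The principal direction has an eigengap and lies in a known convex set $\Theta$. For every direction in $\Theta$, the projected covariate has a density locally bounded above and below, and the conditional distribution function is $\alpha$-Hölder. Censoring is independent, the conditional density is positive at the quantile, and the index is not assumed sufficient. The minimax rate is found up to logarithms for every such $\Theta$, and exactly for Sobolev ellipsoids. Although the direction is root-$n$ estimable, estimating it can cost a whole dimension. For curves that are only bounded in norm, $\alpha>1/2$ and compact $\Theta$, the known-index rate $n^{-\alpha/(2\alpha+1)}$ is attainable if and only if $\Theta$ is finite-dimensional. Otherwise the risk has order $n^{-\alpha/(2\alpha+2)}$ along a subsequence, and for all large $n$ in the case of Sobolev ellipsoids.

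**Keywords:** censored data, functional data, single index, principal component, generated covariate, minimax lower bound.

## 1. Introduction

The single functional index approach replaces a curve $X$ by one projection $\langle\theta,X\rangle$, in the hope of obtaining the rates of univariate smoothing (Ferraty, Peuch, and Vieu, 2003). Hamri, Mekki, Rabhi and Kadiri (2022) apply it to the conditional distribution and quantiles of a censored lifetime. They give rates for a fixed $\theta$, and uniformly over a compact set $\Theta$ in which every direction is assumed regular. For a fixed direction, Hölder exponent $\alpha$ and small ball probabilities of linear order, their bound is $n^{-\alpha/(2\alpha+1)}$ up to a logarithm.

To compute their estimator they follow Attaoui and Ling (2016), and take for $\theta$ the leading eigenfunction of an empirical covariance operator. The natural improvement of their results would show that this step is free, so that the quantile given the population principal component can be estimated at the same rate. This looks plausible, since the eigenfunction converges at rate $n^{-1/2}$ and the bounds are uniform in $\theta$. What is missing is a bound on how the target changes with $\theta$. That bound is not immediate, because a principal component need not carry all the information about the response (Cook, 2007). The present paper determines when the improvement is possible, and what rate holds when it is not.

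Earlier work falls into two groups. When the index is sufficient, the univariate rate can survive its estimation (Lanteri, Maggioni, and Vigogna, 2022), and the known point-wise penalties for an unknown orientation are logarithmic (Lepski and Serdyukova, 2014; Serdyukova, 2026). Bing, He and Wang (2025) give a lower bound for regression on predicted latent factors that generate the response. Without sufficiency, the problem is one of generated covariates (Hahn and Ridder, 2013; Wu, Bonvini, Kennedy, Brand, and Xie, 2026). The closest work is Mammen, Rothe and Schienle (2012). Their Assumption 4 requires a conditional expectation to be both smooth in its argument and Lipschitz in the index.

Here only smoothness in the argument is assumed, and the regularity in the index that follows from it is computed. The elementary bound $r^\alpha+\varepsilon/r$, for bandwidth $r$ and index error $\varepsilon$, is familiar from the work on generated covariates. To the best of my knowledge, the sharp dependence on the shape of $\Theta$ and the resulting minimax rates are new.

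Several ideas are borrowed. Low frequencies of a Radon transform vary slowly with the direction, as is known in tomography (Natterer, 1986). The dyadic argument is that of Bernstein's inverse theorem (DeVore and Lorentz, 1993). Describing rates through a modulus of continuity follows Donoho and Liu (1991), and Chebyshev polynomials are an established tool in minimax theory (Wu and Yang, 2019).

Section 2 gives the model and the estimators. Section 3 contains the upper bounds, and Section 4 the lower bounds and exact rates.

## 2. The model and the estimates

### 2.1. The functional framework

The data are $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$, $\delta=1_{T\le C}$ and $T,C\ge0$. The covariate $X$, which may be a differentiated curve, lies in a Hilbert space $\mathcal H$ with orthonormal basis $(e_j)_{j\ge0}$.

Fix weights with $\omega_0=\omega_1=1$, $\omega_j\le\omega_{j+1}\le2\omega_j$ and $\omega_j\to\infty$, and put
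$$\|v\|_p^2=\sum_j\omega_j^{2p}\langle v,e_j\rangle^2 .$$
The choice $\omega_j=j$ for $j\ge1$ gives the Sobolev scale. The curves will have smoothness $a\ge0$, where $a=0$ means only boundedness in $\mathcal H$. Write
$$|v|_*=\|v\|_{-a},\qquad \mathcal B=\{z\perp e_0:\|z\|_a\le1\}.$$

Throughout, $\Theta$ is a closed convex subset of $e_0+\frac12\mathcal B$ with at least two points. The main example, for $s>a$, is the ellipsoid
$$\Theta_s=\{e_0+v:\ v\perp e_0,\ \|v\|_s\le1/2\},$$
for which we set
$$\beta=\frac{s-a}{s+a},\qquad \mu=\mu(\beta)=\frac{2\alpha}{1+(2\alpha+1)\beta}.$$

Let $\Psi_\theta(t\mid u)=\mathbb P(T\le t\mid\langle\theta,X\rangle=u)$. The curve at which we estimate is taken as the origin, since translation does not change the covariance. Write $\Psi(\theta,t)=\Psi_\theta(t\mid0)$.

### 2.2. Assumptions

Fix $\alpha>0$, $\gamma\in(0,1)$ and a constant $M$ that is large enough in terms of $\alpha$ and $\gamma$. Put $k=\lceil\alpha\rceil-1$. The class $\mathcal P$ consists of the laws $P$ satisfying the following conditions.

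**(H1)** $\|X\|_a\le M$ almost surely. The two largest eigenvalues of the covariance operator of $X$ differ by at least $1/M$, and the leading eigenspace contains a point $\theta_P\in\Theta$.

**(H2)** For every $\theta\in\Theta$, the law of $\langle\theta,X\rangle$ has on $[-1,1]$ a density with values in $[1/M,M]$.

**(H3)** For every $\theta\in\Theta$ and $t\in[0,1]$, the function $\Psi_\theta(t\mid\cdot)$ has $k$ derivatives bounded by $M$ on $[-1,1]$, and the $k$-th is $(\alpha-k)$-Hölder with constant $M$.

**(H4)** $C$ is independent of $(X,T)$, both $T$ and $C$ have continuous laws, and $\mathbb P(Y>1)\ge1/M$.

**(H5)** There is $\vartheta_P\in[1/M,1-1/M]$ with $\Psi(\theta_P,\vartheta_P)=\gamma$, and $\partial_t\Psi(\theta_P,t)\ge1/M$ for $|t-\vartheta_P|\le1/M$.

Conditions (H2), (H3) and (H5) correspond to (A1) with $\phi(h)=h$, (A3), and (H8) with $l=1$ in Hamri et al. (2022). The minimax risk is
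$$R_n=\inf_{\tilde\vartheta}\sup_{P\in\mathcal P}\mathbb E_P|\tilde\vartheta-\vartheta_P|.$$
The constants $K$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,\gamma,M,a,\Theta$ and the weights. All statements are for $n$ large and $\varepsilon$ small.

### 2.3. The estimators

From the first $\lfloor n/2\rfloor$ curves, compute a leading eigenfunction $\tilde\theta$ of the empirical covariance, scaled so that $\langle\tilde\theta,e_0\rangle=1$. In degenerate cases put $\tilde\theta=e_0$. Choose $\hat\theta\in\Theta$ measurably so as to minimise $\|\hat\theta-\tilde\theta\|_a$ to within $1/n$.

Let $\operatorname{sinc}u=\sin u/u$, $\Gamma=\operatorname{sinc}^{2k+4}$ and $p(u)=(1,u,\dots,u^k)^\top$. From the other $n'$ observations, form the Kaplan–Meier estimator $\bar G_n$ of $\bar G(t)=\mathbb P(C>t)$. With $u_i=\langle\hat\theta,X_i\rangle/h$, put
$$\hat J=\frac1{n'h}\sum_i(\Gamma pp^\top)(u_i),\qquad \hat S(t)=\frac1{n'h}\sum_i\frac{\delta_i1_{Y_i\le t}}{\bar G_n(Y_i)}(\Gamma p)(u_i).$$
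Let $\hat\Psi(t)$ be the first coordinate of $\hat J^{-1}\hat S(t)$, or $0$ if this is undefined. Finally, let
$$\hat\vartheta=\inf\{t\in[0,1]:\hat\Psi(t)\ge\gamma\},\qquad\inf\emptyset=1.$$
For $\alpha\le1$ this is the weighted kernel ratio of Hamri et al. (2022), with a different kernel and no smoothing in $t$.

## 3. Asymptotic study

### 3.1. Regularity with respect to the index

Define
$$\Lambda(\varepsilon)=\sup\{|\Psi(\theta',t)-\Psi(\theta,t)|:\ P\in\mathcal P,\ t\in[0,1],\ \theta,\theta'\in\Theta,\ \|\theta'-\theta\|_a\le\varepsilon\}.$$
This modulus is governed by the directions in which $\Theta$ is locally thin. Put
$$\mathcal Z(\theta,r)=\{z\in\mathcal B:\ |\langle z,\theta''-\theta\rangle|\le r^{1+\alpha}\text{ for all }\theta''\in\Theta\text{ with }|\theta''-\theta|_*\le r\},$$
$$\Delta(\varepsilon)=\sup\Big\{\frac{|\langle z,\theta'-\theta\rangle|}{r}:\ \varepsilon\le r\le1,\ \theta,\theta'\in\Theta,\ \|\theta'-\theta\|_a\le\varepsilon,\ z\in\mathcal Z(\theta,r)\Big\}.$$
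The quantity $\Delta$ involves no probability law.

**Theorem 3.1.** (i) For every $\Theta$ as in Section 2.1,
$$\Lambda(\varepsilon)\lesssim\varepsilon^{\alpha/(\alpha+1)}\qquad\text{and}\qquad\Delta(\varepsilon)\lesssim\Lambda(\varepsilon)\lesssim\log^3(1/\varepsilon)\,\Delta(\varepsilon).$$

(ii) Let $\Theta=\Theta_s$.

- If $\mu<\min(\alpha,1)$, then $\Lambda(\varepsilon)\asymp\varepsilon^\mu$.
- If $\alpha<1$ and $\mu\ge\alpha$, then $\Lambda(\varepsilon)\asymp(\varepsilon\log(1/\varepsilon))^\alpha$.
- If $\alpha\ge1$ and $\mu\ge1$, then $\Lambda(\varepsilon)=O(\varepsilon^{\mu'})$ for every $\mu'<1$.

**Proof.** The lower bounds are Lemmas 4.2 and 4.3. For the upper bounds, fix $P$ and $t$. For $0<r\le1$, put
$$J_r(\theta)=r^{-1}\mathbb E(\Gamma pp^\top)(\langle\theta,X\rangle/r),\qquad S_r(\theta)=r^{-1}\mathbb E\,1_{T\le t}(\Gamma p)(\langle\theta,X\rangle/r).$$
Let $\Psi_r$ be the first coordinate of $J_r^{-1}S_r$. By Cramer's rule, $\Psi_r=N_r/D_r$, where $D_r=\det J_r$ and $N_r$ is a polynomial in the entries of $J_r$ and $S_r$. Set
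$$\Xi_r=N_rD_{r/2}-N_{r/2}D_r=D_rD_{r/2}(\Psi_r-\Psi_{r/2}).$$
The proof rests on three lemmas about these functions.

**Lemma 3.1.** For $\theta\in\Theta$, the eigenvalues of $J_r(\theta)$ are $\asymp1$, and
$$|\Psi_r(\theta)-\Psi(\theta,t)|\lesssim r^\alpha,\qquad|\Xi_r(\theta)|\lesssim r^\alpha.\tag{3.1}$$
Each $f\in\{N_r,D_r,\Xi_r\}$ is entire along finite-dimensional subspaces. For $\theta\in\Theta$ and complex vectors $\zeta$,
$$|f(\theta+\zeta)|\le Ke^{K|\zeta|_*/r},\qquad|\partial_vf(\theta)|\lesssim\frac{|v|_*}r,\qquad|\partial_v\partial_wf(\theta)|\lesssim\frac{|v|_*|w|_*}{r^2}.\tag{3.2}$$

**Proof.** By (H2), $J_r(\theta)\succeq M^{-1}\int_{-1}^1\Gamma pp^\top$ and
$$r^{-1}\mathbb E(1+|\langle\theta,X\rangle|/r)^{-2}\le2M+1.\tag{3.3}$$
This gives the eigenvalue bounds.

The function $\Psi_\theta(t\mid u)$ differs from its Taylor polynomial of degree $k$ at $0$ by $O(|u|^\alpha)$. This holds on all of $\mathbb R$, because the function is bounded. The local fit reproduces polynomials of degree $k$, and $|u|^\alpha\Gamma(u)|p(u)|\lesssim(1+|u|)^{-2}$. Hence (3.3) gives (3.1).

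For $j\le2k$, real $u$ and complex $y$,
$$|(u+y)^j\Gamma(u+y)|\le Ke^{K|y|}(1+|u|)^{-2}.$$
Since $|\langle\zeta,X\rangle|\le M|\zeta|_*$, analyticity and the first bound in (3.2) follow from (3.3). The other two bounds are Cauchy's estimates. ∎

Write $L=1+\log(1/r)$.

**Lemma 3.2.** If $\theta$ and $\theta+w$ belong to $\Theta$, then
$$|\partial_w\Xi_r(\theta)|\lesssim r^\alpha(L^2+L|w|_*/r).\tag{3.4}$$
If in addition $|w|_*\le r^{1+\alpha/2}$, then $|\partial_w\Xi_r(\theta)|\lesssim r^\alpha$.

**Proof.** Suppose first that $|w|_*\le rL$. The function $f(y)=\Xi_r(\theta+yw)$ is $O(r^\alpha)$ on $[0,1]$ and bounded by $Ke^{2KL}$ on $|y|=2$. Its Taylor polynomial $f_d$ of degree $d$ is therefore within $Ke^{2KL}2^{-d}$ of $f$ on $[0,1]$. For a suitable $d\asymp L$ this error is $O(r^\alpha)$. Markov's polynomial inequality gives
$$|f'(0)|=|f_d'(0)|\le2d^2\max_{[0,1]}|f_d|\lesssim L^2r^\alpha.$$
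If $|w|_*>rL$, apply this bound to $rLw/|w|_*$. This proves (3.4).

The last assertion follows from $f'(0)=f(1)-f(0)+O(|w|_*^2/r^2)$. ∎

**Lemma 3.3.** Let $\Theta=\Theta_s$, and fix $\beta'\in[\beta,1]$ with $\beta'>1/3$. For $\theta\in\Theta_s$ and $v\perp e_0$ with $\|v\|_a\le\varepsilon$,
$$|\partial_v\Xi_r(\theta)|\lesssim\varepsilon r^\alpha\big(L/r+r^{-\alpha/\mu(\beta')}\big),$$
with a constant that may depend on $\beta'$.

**Proof.** Write $\theta=e_0+y$ and $\theta_\rho=\theta-\rho y$ for $0\le\rho\le1$. Let $w\perp e_0$ have $\|w\|_s=1/2$, with its sign chosen so that $\langle y,w\rangle_s\le0$. Since $(1-\rho)^2+\rho\le1$, both $\theta_\rho$ and $\theta_\rho+\sqrt\rho\,w$ lie in $\Theta_s$.

Apply (3.4) at $\theta$ to the increments $-ry$ and $-ry+\sqrt r\,w$, and subtract. After rescaling $w$, this gives
$$|\partial_w\Xi_r(\theta)|\lesssim r^\alpha\big(L^2r^{-1/2}\|w\|_s+L|w|_*/r\big)\qquad(w\perp e_0).\tag{3.5}$$

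Put $\sigma_j=\omega_j^{-(s+a)}$, so that $\omega_j^{s-a}\le\sigma_j^{-\beta'}$ and $\omega_j^{-2a}\le\sigma_j^{1-\beta'}$. Let
$$W_0=r^{\alpha+1/2},\qquad W_1=r^{(\alpha+1)/2},\qquad Q=\varepsilon W_0^{1-\beta'}/r=\varepsilon r^{\alpha-\alpha/\mu(\beta')}.$$
Split $v$ according to the size of $\sigma_j$.

*Coordinates with $\sigma_j>W_1$.* This part of $v$ has $\|\cdot\|_s$-norm at most $\varepsilon W_1^{-\beta'}$. By (3.5), its contribution is
$$\lesssim L^2r^{\alpha\beta'/2}Q+\varepsilon Lr^{\alpha-1}\lesssim Q+\varepsilon Lr^{\alpha-1}.$$

*Blocks $W/2<\sigma_j\le W$, where $W=2^{-i}W_1\ge W_0$ and $i\ge0$.* Let $w$ be supported on such a block, normalised and signed as above. Then $|w|_*\le W$. Take $\rho=r(W_0/W)^{2/3}\le r$, so that $|\sqrt\rho\,w|_*\le r^{1+\alpha/2}$. Use the last assertion of Lemma 3.2 at $\theta_\rho$, and the mixed derivative bound in (3.2) between $\theta_\rho$ and $\theta$. This gives
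$$|\partial_w\Xi_r(\theta)|\lesssim\frac{r^\alpha}{\sqrt\rho}+\frac{\rho W}{r^2}=\frac{2W_0^{2/3}W^{1/3}}r.$$
The part of $v$ on the block has $\|\cdot\|_s$-norm at most $2\varepsilon W^{-\beta'}$, so it contributes $\lesssim Q(W_0/W)^{\beta'-1/3}$. These contributions sum to $O(Q)$.

*The remaining coordinates.* They have $\sigma_j<W_0$, so this part of $v$ has $|\cdot|_*$-norm at most $\varepsilon W_0^{1-\beta'}$. By (3.2) it contributes $O(Q)$. ∎

**End of the proof of the upper bounds in Theorem 3.1.** Let $v=\theta'-\theta$ with $\|v\|_a\le\varepsilon$. Lemma 3.1 gives
$$|\Psi(\theta',t)-\Psi(\theta,t)|\lesssim r^\alpha+\varepsilon/r.$$
The choice $r=\varepsilon^{1/(\alpha+1)}$ proves the first bound in (i).

Next let $r_0<1$ be a power of $2$, and telescope from $\Psi_1$ to $\Psi_{r_0}$. By Lemma 3.1,
$$|\Psi(\theta',t)-\Psi(\theta,t)|\lesssim r_0^\alpha+\sum_{\substack{r_0<r\le1\\ r\text{ dyadic}}}\Big(\varepsilon r^{\alpha-1}+\sup_{\theta''\in[\theta,\theta']}|\partial_v\Xi_r(\theta'')|\Big).\tag{3.6}$$

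Take $r_0\in[\varepsilon,2\varepsilon)$. By (3.2), the derivative of $\Xi_r$ at $\theta''$ is represented on $e_0^\perp$ by a vector $g\perp e_0$ with $\|g\|_a\lesssim1/r$. By (3.4), $rg/(KL^2)\in\mathcal Z(\theta'',r)$. Writing $v=(\theta'-\theta'')-(\theta-\theta'')$ gives $|\langle g,v\rangle|\lesssim L^2\Delta(\varepsilon)$.

Also $r^\alpha\mathcal B\subset\mathcal Z(\theta,r)$, and $\Theta$ contains a segment. Hence $\Delta(\varepsilon)\gtrsim\varepsilon r^{\alpha-1}$ for all $r\in[\varepsilon,1]$. Each of the $O(\log(1/\varepsilon))$ terms of (3.6) is thus $\lesssim\log^2(1/\varepsilon)\Delta(\varepsilon)$, which proves the upper bound in (i).

For (ii), insert Lemma 3.3 into (3.6). The inequality $\mu(\beta')<\min(\alpha,1)$ implies $\beta'>1/3$. Under it, (3.6) is
$$\lesssim r_0^\alpha+\varepsilon r_0^{\alpha-\alpha/\mu(\beta')}.$$
Taking $r_0\asymp\varepsilon^{\mu(\beta')/\alpha}$ gives $\varepsilon^{\mu(\beta')}$. The first case follows with $\beta'=\beta$, and the third by choosing $\mu(\beta')$ just below $1$.

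In the second case take $\beta'=1/(2\alpha+1)>1/3$, so that $\mu(\beta')=\alpha$. Then (3.6) is $\lesssim r_0^\alpha+\varepsilon r_0^{\alpha-1}\log(1/r_0)$. Choose $r_0\asymp\varepsilon\log(1/\varepsilon)$. ∎

### 3.2. Conditional distribution estimation

**Theorem 3.2.** Let $(\log n)^2/n\le h\le1$ and $1\le q\le2\log n$. For every $P\in\mathcal P$, with probability at least $1-Ke^{-q}$,
$$\sup_{t\in[0,1]}|\hat\Psi(t)-\Psi(\theta_P,t)|\lesssim h^\alpha+\sqrt{\frac q{nh}}+\Lambda\Big(\sqrt{\frac qn}\Big).$$

**Proof.** Use the decomposition
$$\hat\Psi(t)-\Psi(\theta_P,t)=[\hat\Psi(t)-\Psi_h(\hat\theta)]+[\Psi_h(\hat\theta)-\Psi(\hat\theta,t)]+[\Psi(\hat\theta,t)-\Psi(\theta_P,t)].$$
The middle term is bounded by (3.1). Convexity of $\Theta$ gives $\Lambda(K\varepsilon)\le\lceil K\rceil\Lambda(\varepsilon)$. The theorem therefore follows from the next two lemmas.

**Lemma 3.4.** With probability at least $1-Ke^{-q}$, we have $\|\hat\theta-\theta_P\|_a\lesssim\sqrt{q/n}$.

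**Proof.** The mean of $n$ independent centred Hilbert-valued variables of norm at most $b$ has norm at most $b\sqrt{2q/n}$, with probability at least $1-2e^{-q}$ (Pinelis, 1994). Apply this to $X$ in the norm $\|\cdot\|_a$, and to $X\otimes X$ as a Hilbert–Schmidt operator from $\|\cdot\|_0$ to $\|\cdot\|_a$. The empirical and true covariances $\hat\Sigma$ and $\Sigma$ then differ by $O(\sqrt{q/n})$ as operators between these norms.

Let $(\hat\lambda,\hat g)$ and $(\lambda,g)$ be the leading eigenpairs, with unit vectors of matching sign. Standard perturbation bounds (Bosq, 2000, Lemmas 4.2 and 4.3) give
$$|\hat\lambda-\lambda|\le\|\hat\Sigma-\Sigma\|,\qquad\|\hat g-g\|_0\le2\sqrt2M\|\hat\Sigma-\Sigma\|.$$
Since $\lambda\ge1/M$, the identity
$$\hat\lambda\hat g-\lambda g=(\hat\Sigma-\Sigma)\hat g+\Sigma(\hat g-g)$$
yields $\|\hat g-g\|_a\lesssim\sqrt{q/n}$. Rescaling preserves this bound because $|\langle g,e_0\rangle|\ge1/2$. Finally, $\|\hat\theta-\theta_P\|_a\le2\|\tilde\theta-\theta_P\|_a+1/n$. ∎

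**Lemma 3.5.** With probability at least $1-Ke^{-q}$, we have $\sup_{t\in[0,1]}|\hat\Psi(t)-\Psi_h(\hat\theta)|\lesssim\sqrt{q/(nh)}$.

**Proof.** Condition on $\hat\theta$, and first replace $\bar G_n$ by $\bar G$. By (H4), $\hat J$ and $\hat S$ are then unbiased for $J_h$ and $S_h$. Their summands are $O(1/h)$, and by (3.3) their second moments are $O(1/h)$.

Bernstein's inequality handles $\hat J$. For $\hat S$, symmetrise, order the observations by $Y_i$, and apply Doob's maximal inequality. The expected supremum over $t$ of the deviation is then $O((nh)^{-1/2})$. By the inequality of Bousquet (2002), with probability at least $1-e^{-q}$ the supremum is at most twice its mean plus $O(\sqrt{q/(nh)}+q/(nh))$.

Bitouzé, Laurent and Massart (1999) prove, for an absolute constant $K$,
$$\mathbb P\Big(\sqrt{n'}\sup_t\mathbb P(T>t)\,|\bar G_n(t)-\bar G(t)|>y\Big)\le2.5\,e^{-2y^2+Ky}.$$
By (H4), $1/\bar G_n-1/\bar G=O(\sqrt{q/n})$ on $[0,1]$ with the required probability. Bernstein's inequality also gives $(n'h)^{-1}\sum_i|(\Gamma p)(u_i)|\lesssim1$. Restoring $\bar G_n$ thus changes $\hat S$ by $O(\sqrt{q/n})$. The eigenvalue bound of Lemma 3.1 completes the proof. ∎

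The choice $q=2\log n$ turns Theorem 3.2 into a rate of almost complete convergence.

### 3.3. Conditional quantile estimation

**Corollary 3.1.** With $h=n^{-1/(2\alpha+1)}$,
$$\sup_{P\in\mathcal P}\mathbb E_P|\hat\vartheta-\vartheta_P|\lesssim n^{-\alpha/(2\alpha+1)}+\Lambda(n^{-1/2}).$$

**Proof.** Call the right-hand side $\rho_n$. By Theorem 3.1(i), $\rho_n\sqrt{\log n}\to0$. By (H5), a uniform error $e<M^{-2}$ in $\hat\Psi$ implies $|\hat\vartheta-\vartheta_P|\le Me$. Theorem 3.2 then gives
$$\mathbb P(|\hat\vartheta-\vartheta_P|>K\sqrt q\,\rho_n)\le Ke^{-q},\qquad1\le q\le2\log n.$$
Integrate this bound, using $|\hat\vartheta-\vartheta_P|\le1$. ∎

## 4. Lower bounds and exact rates

### 4.1. The minimax risk

**Theorem 4.1.** Consider the class defined by (H1)–(H5).

(i) For every $\Theta$ as in Section 2.1, $R_n\lesssim n^{-\alpha/(2\alpha+2)}$ and
$$n^{-\frac\alpha{2\alpha+1}}+\Delta(n^{-1/2})\ \lesssim\ R_n\ \lesssim\ n^{-\frac\alpha{2\alpha+1}}+(\log n)^3\Delta(n^{-1/2}).$$

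(ii) Let $\Theta=\Theta_s$ with $s>a\ge0$, and put $\beta_0=\max(1,2\alpha)/(2\alpha+1)$. Then
$$R_n\asymp\begin{cases}n^{-\alpha/(1+(2\alpha+1)\beta)}&\text{if }\beta>\beta_0,\\[2pt](\log n/\sqrt n)^\alpha&\text{if }\beta\le\beta_0\text{ and }\alpha\le1/2,\\[2pt]n^{-\alpha/(2\alpha+1)}&\text{if }\beta\le\beta_0\text{ and }\alpha>1/2.\end{cases}$$
In particular, the known-index rate is attainable if and only if $\alpha>1/2$ and $s\le(4\alpha+1)a$.

The upper bounds are attained by $\hat\vartheta$. The lower bounds hold even if all the lifetimes are observed.

**Proof.** The upper bounds follow from Corollary 3.1 and Theorem 3.1. The first two lines of (ii) fall under the first two cases of Theorem 3.1(ii). In the third line $\mu\ge2\alpha/(2\alpha+1)$, and each case of Theorem 3.1(ii) gives $\Lambda(\varepsilon)\lesssim\varepsilon^{2\alpha/(2\alpha+1)}$.

The lower bounds use the two-point inequality (Tsybakov, 2009, Theorem 2.2). If $P_0,P_1\in\mathcal P$ and $\chi^2(P_1,P_0)\lesssim1/n$, then
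$$R_n\gtrsim|\vartheta_{P_1}-\vartheta_{P_0}|.\tag{4.1}$$

In all the constructions $C$ is standard exponential. Let $F$ be the exponential distribution function with $F(1/2)=\gamma$. Given latent variables that determine $X$ and a small real mark $m$, let $T$ have distribution function $F+mF(1-F)$. Then
$$\Psi_\theta(\cdot\mid u)=F+m_\theta(u)F(1-F),\qquad m_\theta(u)=\mathbb E(m\mid\langle\theta,X\rangle=u).$$
If $|m|$ is below a small constant, the conditional densities lie between $F'/2$ and $3F'/2$, and the $\gamma$-quantiles lie in $[1/4,3/4]$. Thus (H4) and (H5) hold. A change in $m_\theta(0)$ changes both $\Psi(\theta,1/2)$ and the quantile by an amount of the same order.

For the known-index term, take $X=U\theta^0$ with $\theta^0\in\Theta$ and $U$ uniform on $[-6,6]$. Compare $m=0$ with $m=\eta h^\alpha\psi(U/h)$. Here $\psi$ is a smooth bump with $\psi(0)=1$, $\eta$ is a small constant and $h=n^{-1/(2\alpha+1)}$. Both laws belong to $\mathcal P$, and $\chi^2\lesssim h^{2\alpha+1}=1/n$. By (4.1), $R_n\gtrsim n^{-\alpha/(2\alpha+1)}$.

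The remaining terms come from the three lemmas below. The first turns a band-limited function that is small on $\Theta$ into two nearly indistinguishable laws with different principal directions.

**Lemma 4.1.** Let $\theta^0,\theta^1\in\Theta$ with $0<\|\theta^1-\theta^0\|_a\le\varepsilon$, and let $0<r\le1$. Let $\nu\neq0$ be a complex measure of total variation at most $1$ on a finite-dimensional section of $3\mathcal B$, and put $B(v)=\int e^{-i\langle z,v\rangle}d\nu(z)$. Suppose that
$$|B(\kappa(\theta-\theta^0)/r)|\le3r^\alpha\qquad\text{for all }\theta\in\Theta,\ \kappa\in[1/2,2].\tag{4.2}$$
Put $D=|B((\theta^1-\theta^0)/r)-B(0)|$. Then $\Lambda(\varepsilon)\gtrsim D$, and $R_n\gtrsim D$ whenever $\varepsilon\le n^{-1/2}$.

**Proof.** The covariate will equal $X'$ or $X''$, with probability $1/2$ each. The first component fixes the conditional laws, and the second steers the principal direction. Put $g=\theta^0/\|\theta^0\|_0$ and $\ell(\theta)=\langle\theta,g\rangle$. On $\Theta$ we have $2/3\le\ell\le4/3$.

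*Step 1: the conditional laws.* Normalising and symmetrising $|\nu|$ gives a symmetric probability $\pi$ with $d\nu=f\,d\pi$ and $|f|\le2$. Let $V\sim\pi$, and let $U$ be independent and uniform on $[-6,6]$. Set
$$Z=V-\langle\theta^0,V\rangle e_0,\qquad X'=Ug+Z.$$
Then $Z\perp g$, $\|Z\|_a\le5$, and
$$\langle\theta,X'\rangle=\ell(\theta)U+\langle\theta-\theta^0,V\rangle.$$
The last term is at most $3$ in absolute value. Given $V$, the projection therefore has the constant density $1/(12\ell(\theta))$ on $[-1,1]$. In particular, $V$ still has law $\pi$ given $\langle\theta,X'\rangle=u\in[-1,1]$.

When $X=X'$, use the mark
$$m=\eta\operatorname{Re}\big[e^{i\varphi}e^{i\ell(\theta^1)U/r}f(V)\big].$$
When $X=X''$, put $m=0$. Step 2 will ensure that $|\langle\theta,X''\rangle|>1$ on $\Theta$. Hence (H2) holds, and for $|u|\le1$,
$$m_\theta(u)=\eta\operatorname{Re}\big[e^{i\varphi}e^{i\kappa u/r}B(\kappa(\theta-\theta^0)/r)\big],\qquad\kappa=\ell(\theta^1)/\ell(\theta)\in[1/2,2].$$
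The $\alpha$-Hölder norm of $e^{i\kappa u/r}$ is $O(r^{-\alpha})$, so (4.2) gives (H3) for a small constant $\eta$. Choose the phase $\varphi$ so that $m_{\theta^1}(0)-m_{\theta^0}(0)=\eta D$.

*Step 2: the principal direction.* Let $w=\theta^1/\ell(\theta^1)-g$. Then $w\perp g$ and $0<\|w\|_a\lesssim\varepsilon$. Put
$$A_0=\mathbb E(Z\otimes Z),\qquad y_1=w/\|w\|_a,\qquad y_2=A_0y_1/25.$$
Both $y_i$ are orthogonal to $g$ and have $\|y_i\|_a\le1$. Set
$$X''=10\xi_0g+\xi_1y_1+\xi_2y_2,$$
where $\xi\in\{-1,1\}^3$ has probabilities $\frac18(1+\tau_1\xi_0\xi_1+\tau_2\xi_0\xi_2)$. On $\Theta$ we have $|\langle\theta,X''\rangle|\ge20/3-\sqrt5>1$, as required.

The mixture $X$ is centred, satisfies $\|X\|_a\le14$, and has covariance $\Sigma$ given by
$$2\Sigma=112\,g\otimes g+A+g\otimes b+b\otimes g,$$
where
$$A=A_0+y_1\otimes y_1+y_2\otimes y_2,\qquad b=10(\tau_1y_1+\tau_2y_2).$$
Here $Ag=0$ and $\|A\|\le27$.

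For $P_0$ take $\tau=0$, so that $\theta_{P_0}=\theta^0$. For $P_1$ take
$$\lambda=\frac{112-\langle Aw,w\rangle}{1-\|w\|_0^2},\qquad b=\lambda w-Aw.$$
Both $w$ and $Aw$ are combinations of $y_1$ and $y_2$ with coefficients $O(\varepsilon)$. This $b$ is therefore obtained with $\tau_1,\tau_2=O(\varepsilon)$. Moreover,
$$2\Sigma(g+w)=(112+\langle b,w\rangle)g+b+Aw=\lambda(g+w).$$
The eigenvalues of $2\Sigma$ have moved by $O(\varepsilon)$, so $\lambda$ is the leading one and the gap persists. Thus (H1) holds and $\theta_{P_1}=\theta^1$.

*Step 3: the comparison.* The two constructions differ only in the law of $\xi$, so $\chi^2(P_1,P_0)\le\tau_1^2+\tau_2^2\lesssim\varepsilon^2$. They share the functions $m_\theta$ on $[-1,1]$. Step 1 and (4.1) now give both conclusions. ∎

**Lemma 4.2.** We have $\Lambda(\varepsilon)\gtrsim\Delta(\varepsilon)$, and $R_n\gtrsim\Delta(\varepsilon)$ whenever $\varepsilon\le n^{-1/2}$.

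**Proof.** Take $r,\theta^0,\theta^1$ and $z\in\mathcal Z(\theta^0,r)$ as in the definition of $\Delta(\varepsilon)$, with $\langle z,\theta^1-\theta^0\rangle\ne0$. By convexity,
$$|\langle z,v\rangle|\le r^\alpha(r+|v|_*)\qquad\text{for all }v\in\Theta-\theta^0.$$
Now $|v|_*=\max_{y\in\mathcal B}\langle y,v\rangle$, and $\mathcal B$ is convex and weakly compact. Apply the minimax theorem (Sion, 1958) to the bi-affine functions $\pm\langle z,v\rangle-r^\alpha\langle y,v\rangle$. It gives $y_+,y_-\in\mathcal B$ such that
$$\pm\langle z,v\rangle\le r^\alpha(r+\langle y_\pm,v\rangle)\qquad\text{for all }v\in\Theta-\theta^0.\tag{4.3}$$

Define
$$B(v)=\sin\langle z,v\rangle\ \operatorname{sinc}\langle y_+,v\rangle\ \operatorname{sinc}\langle y_-,v\rangle.$$
Each factor is the Fourier transform of a measure of total variation $1$ on a segment in $\mathcal B$, so $B$ has the form required by Lemma 4.1. Condition (4.2) follows from (4.3), together with $|\sin u|\le|u|$ and $(2+|u|)|\operatorname{sinc}u|\le3$.

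Finally, $B(0)=0$, and at $v=(\theta^1-\theta^0)/r$ all three arguments lie in $[-1,1]$. Hence $D\gtrsim|\langle z,\theta^1-\theta^0\rangle|/r$. ∎

**Lemma 4.3.** Let $\Theta=\Theta_s$.

(i) If $\mu\le\alpha$, then $\Delta(\varepsilon)\gtrsim\varepsilon^\mu$.

(ii) In all cases, $\Lambda(\varepsilon)\gtrsim(\varepsilon\log(1/\varepsilon))^\alpha$ and $R_n\gtrsim(\log n/\sqrt n)^\alpha$.

**Proof.** (i) Let $r=\varepsilon^{\mu/\alpha}\ge\varepsilon$. Let $j\ge2$ be the first index with $\sigma_j=\omega_j^{-(s+a)}\le r^{\alpha+1/2}$, so that $\sigma_j\asymp r^{\alpha+1/2}$. Take
$$\theta^0=e_0+\tfrac{1-r}2e_1,\qquad\theta^1=\theta^0+\tfrac12\sqrt r\,\omega_j^{-s}e_j,\qquad z=\tfrac12\omega_j^{-a}e_j.$$
Both points lie in $\Theta_s$, and $\|\theta^1-\theta^0\|_a\le\sqrt r\,\sigma_j^\beta\le\varepsilon$.

Suppose that $\theta\in\Theta_s$ and $|\theta-\theta^0|_*\le r$. Then $\langle\theta,e_1\rangle\ge(1-3r)/2$, which forces $\omega_j^{2s}\langle\theta,e_j\rangle^2\le3r/2$. It follows that $|\langle z,\theta-\theta^0\rangle|\le\sigma_j\sqrt r\le r^{1+\alpha}$. Thus $z\in\mathcal Z(\theta^0,r)$, and
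$$\Delta(\varepsilon)\ge\frac{\sigma_j}{4\sqrt r}\asymp r^\alpha=\varepsilon^\mu.$$

(ii) Let $\theta^0=e_0+e_1/2$, $r=\frac\alpha4\varepsilon\log(1/\varepsilon)$ and $d=\lfloor\alpha\log_3(1/r)\rfloor$. With $\mathcal T_d$ the Chebyshev polynomial of degree $d$, put
$$B(v)=r^\alpha\,\mathcal T_d(1-y/2)\operatorname{sinc}^dy,\qquad y=-\langle e_1,v\rangle/d.$$
For $j\le d$, the function $y^j\operatorname{sinc}^dy=\sin^jy\operatorname{sinc}^{d-j}y$ is the transform of a measure of total variation at most $1$ on $[-e_1,e_1]$. The roots of $\mathcal T_d(1-y/2)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $\mathcal T_d(3/2)\le3^d\le r^{-\alpha}$. Hence $B$ has the required form.

Only values $y\ge0$ occur in (4.2). For these, $|\mathcal T_d(1-y/2)|\le\max(1,y^d)$, so $|B|\le r^\alpha$.

Now $B(0)=r^\alpha$, while $B$ vanishes at $y_*=2-2\cos(\pi/(2d))\le3/d^2$. Take $\theta^1=\theta^0-rdy_*e_1\in\Theta_s$. For small $\varepsilon$ we have $\|\theta^1-\theta^0\|_a\le3r/d\le\varepsilon$, and Lemma 4.1 applies with $D=r^\alpha$. ∎

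These lemmas complete the proofs of Theorems 3.1 and 4.1. ∎

### 4.2. Finite- and infinite-dimensional index sets

**Corollary 4.1.** Let $a=0$, and let $\Theta$ be as in Section 2.1 and compact.

(i) If $\Theta$ is finite-dimensional and $\alpha>1/2$, then $R_n\asymp n^{-\alpha/(2\alpha+1)}$.

(ii) If $\Theta$ is infinite-dimensional, then for every $\alpha>0$,
$$0<\limsup_{n\to\infty}n^{\alpha/(2\alpha+2)}R_n<\infty.$$

(iii) If $\Theta=\Theta_s$ with any $s>0$, then $R_n\asymp n^{-\alpha/(2\alpha+2)}$.

**Proof.** Let $E=\Theta-\Theta$, which is compact, convex and symmetric.

(i) Let $z\in\mathcal Z(\theta,r)$. Testing the definition on the points $\theta+r(\theta''-\theta)$, for $\theta''\in\Theta$, gives $|\langle z,v\rangle|\le2r^\alpha$ on $E$. Since $E$ contains a ball of its linear span, $\Delta(\varepsilon)\lesssim\varepsilon^{\min(\alpha,1)}$. Apply Theorem 4.1(i).

(ii) We find a direction in which the width of $E$ is small and is comparable to a chord pointing roughly the same way. The device is in the spirit of the comparison of $K$- and $J$-functionals in interpolation theory (Bergh and Löfström, 1976).

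Write $H(z)=\max_{v\in E}\langle z,v\rangle$, and fix a small $\eta>0$. By compactness, $H$ tends to zero along orthonormal sequences. So there is a unit vector $x\in\operatorname{span}E$ with $H(x)\le\eta$.

The function $\phi(t)=\operatorname{dist}(x,tE)$ is continuous, satisfies $1-t\eta\le\phi(t)\le1$, and vanishes for large $t$. Let $t$ maximise $t\phi(t)$. Then $t\ge t\phi(t)\ge1/(4\eta)$, so $W=\phi(t)/t$ lies in $(0,4\eta]$.

Let $x_1$ and $x_2$ be the points nearest to $x$ in $tE$ and $2tE$, and put $z=(x-x_1)/\phi(t)$. The projection property gives $\langle z,x_1\rangle=tH(z)$. By the maximality of $t\phi(t)$,
$$2\phi(t)\ge\phi(t/2)\ge\langle z,x\rangle-\tfrac t2H(z)=\phi(t)+\tfrac t2H(z).$$
Hence $H(z)\le2W$.

Maximality also gives $\phi(2t)\le\phi(t)/2$. The vector $v=(x_2-x_1)/(3t)$ belongs to $E$, and therefore satisfies
$$\|v\|_0\le W/2,\qquad\langle z,v\rangle\ge W/6.$$

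Write $v=\theta'-\theta$, and put $\varepsilon=2W$ and $r=\varepsilon^{1/(\alpha+1)}$. Then $z\in\mathcal Z(\theta,r)$, so $\Delta(\varepsilon)\ge\varepsilon^{\alpha/(\alpha+1)}/12$. Apply Lemma 4.2 with $n=\lfloor\varepsilon^{-2}\rfloor$ and let $\eta\to0$. The upper limit is finite by Theorem 4.1(i).

(iii) This is Theorem 4.1(ii) with $\beta=1$. ∎

**Remark 4.1.**

1. The loss is not caused by entropy. With $\omega_j=2^{j-1}$ for $j\ge1$, the set $\Theta_s$ has $\varepsilon$-entropy $O(\log^2(1/\varepsilon))$. An entropy factor of the kind used by Hamri et al. (2022) is then only logarithmic. Yet for $a=0$ and $\alpha=1$ the rate falls from $n^{-1/3}$ to $n^{-1/4}$.
2. For $a>0$ the rate can worsen as $s$ increases, although $\Theta_s$ shrinks. A smaller set says more about $\theta_P$, but it imposes (H3) on fewer directions, and the second effect dominates.
3. The lower bounds do not contradict uniform results in which the estimator and the target use the same $\theta$. They also use laws for which $T$ depends on $X$ beyond the index, in a rapidly oscillating way. They are not claimed for the smaller model with a sufficient index.

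## 5. Conclusion

Under (H1)–(H5), regularity of the projected conditional laws gives some regularity in the direction, in an amount set by the local thinness of the index set. This determines the cost of choosing the index by principal components, which ranges from nothing to one full dimension. For curves of smoothness $a$ and a Sobolev ellipsoid of smoothness $s>a$, the choice is free exactly when $\alpha>1/2$ and $s\le(4\alpha+1)a$.

A plug-in estimator with sample splitting and projection onto $\Theta$ attains the exact rates. It uses knowledge of $\alpha$, $a$ and $\Theta$. For a general convex set, a factor of at most $(\log n)^3$ remains between the bounds. Adaptation, unbounded curves and flat quantiles are not treated here.
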